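# Bounded, Dimension-Free Regret for Non-Monotone Submodular Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player repeatedly picks a subset of $d$ items and observes a noisy value of an unknown nonnegative submodular function $f$. Zhou, Gaillard, Rahier and Arbel bound the $1/2$-approximate pseudo-regret by $O(\min\{H_f\log(dT),\,dT^{2/3}\log(dT)^{1/3}\})$. We show that their hardness $H_f$ is at least cubic in $d$ on every instance, and that this dependence can be avoided. Our anytime algorithm has expected regret at most $C\sum_i\min\{L_iT,\,B\sqrt T\}-\kappa\rho_fT$. Here $L_i$ is the largest absolute marginal gain of item $i$, $B$ is a noise level, and $\rho_f>0$ is a margin. Neither $d$ nor any logarithm appears. The expected regret is therefore bounded, over all horizons, in terms of the number of influential items rather than $d$. When $B$ is of the order of the observation noise, a lower bound attached to each nontrivial instance matches the first term up to a constant, and the second up to the square root of a logarithm.

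## 1 Introduction

### 1.1 Context and problem formulation

In many subset-selection problems the candidate items are numerous, and most of them have little effect on the reward. A problem-dependent guarantee should charge little for such items. Gap-based guarantees charge the most for them, because their gaps are the smallest. This paper gives a guarantee in which the price of an item decreases with its effect.

**Model.** Let $\mathcal D=[d]$ and let $f:\mathcal P(\mathcal D)\to[0,c]$ be submodular, with maximizer $A^*$ and maximum $v=f(A^*)>0$. In round $t$ the player selects $A_t\subseteq\mathcal D$ and observes $Z_t=f(A_t)+\eta_t$. Given the past and all the player's random choices so far, $\eta_t$ is centered and $\sigma^2$-sub-Gaussian.

**Approximate pseudo-regret.** No constant ratio above $1/2$ is achievable with polynomially many queries (Feige et al., 2011). Performance is therefore measured by
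$$R_T=\sum_{t=1}^T\Big[\frac v2-f(A_t)\Big],$$
which we call the regret. It can be negative. The letters $C$ and $\kappa$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed.

### 1.2 Contributions

The main theorem of Zhou et al. (2025) states that, for $T$ large enough, their algorithm DG-ETC satisfies
$$R_T=O\big(\min\{H_f\log(dT),\ dT^{2/3}\log(dT)^{1/3}\}\big)\tag{1}$$
in expectation and with high probability. We improve both terms with a new algorithm, *Double-Greedy by Levels* (DG-L, Section 3).

- **A dimension-free bound** (Theorem 1). The expected regret is $O(B^2d_f^2\sqrt{k_f}/v)$ at every horizon, where $d_f,k_f\le d$ are effective dimensions that the algorithm does not know. For fixed $\sigma$ and $c$, this improves on $H_f\log(dT)$ by a factor of order at least $\sqrt d\log(dT)$ on every instance. It can stay constant as $d\to\infty$.
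- **Its optimality** (Theorem 3). We prove a nearly matching lower bound for each profile of marginal gains. For $\sigma=c=1$, the bounds also give the minimax rate $\Theta(\min\{T,d\sqrt T\})$, with no logarithmic gap.
- **A high-probability bound** (Theorem 2). A variant of DG-L improves the high-probability form of (1), at a slower rate than in Theorem 1.

### 1.3 Related works

**Combinatorial bandits.** For sparse *linear* rewards on the hypercube, committing to coordinates one by one gives regret free of the ambient dimension (Lattimore and Szepesvári, 2020, Chapter 23). Theorem 1 is an analogue for interacting items, with no exact sparsity assumption.

**Unconstrained submodular maximization.** Our potential is that of Double-Greedy (Buchbinder et al., 2012). Chen et al. (2019) and Ene et al. (2018) move many items at once. Li et al. (2020) use the slack in the analysis to exceed $1/2$ on some instances.

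The closest work in technique is Ene and Nguyen (2026), on parallel algorithms with exact queries. Lemma 1 below is their Lemma 3.1, applied to part of a path. They note that Quinn and Aggarwal (2026) derive the same inequality. Ene and Nguyen also exploit its quadratic term through decreasing weights and decreasing regularization. Lemma 3 is a version of that device suited to noisy gradients. Our lower bound builds on the hard instance of Feige et al. (2011).

**Bandit feedback.** Regret $\tilde O(dT^{2/3})$ is due to Niazadeh et al. (2021) for adversarial rewards and to Fourati et al. (2023) for stochastic ones. Zhou et al. (2025) obtain (1) by paying for estimation errors with the looseness of the ratio $1/2$, an idea we also use. The best earlier problem-free bound that we know of is $O((dT)^{2/3})$, for adversarial rewards observed in $[0,1]$ (Quinn and Aggarwal, 2026, Theorem 5.2). Their horizon-free bounds for this problem concern ratios strictly below $1/2$. All these bounds grow polynomially with $d$.

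## 2 Preliminary

### 2.1 Submodularity

For $x\in[0,1]^d$, *playing $x$* means playing a random set $A\sim x$ that contains each item $i$ independently with probability $x_i$. The multilinear extension is $F(x)=\mathbb E_{A\sim x}f(A)$. It is affine in each coordinate. By submodularity, each $\partial_iF$ is nonincreasing in $x$, so $F$ is concave along nonnegative directions.

The *sensitivity* and the *influence* of item $i$ are
$$L_i=\max_A|f(A\cup\{i\})-f(A\setminus\{i\})|,\qquad m_i=\max_{x\in[1/8,7/8]^d}|\partial_iF(x)|.$$
They satisfy $m_i\le L_i\le v$. The *noise level* is
$$b=\sigma+\min\{c,\|L\|_2\}.$$

### 2.2 The Double-Greedy potential

Consider a box $[x,y]\subseteq[0,1]^d$. Let $w$ be its vertex with $w_i=y_i$ for $i\in A^*$ and $w_i=x_i$ otherwise. Define
$$M=\tfrac12\big(F(x)+F(y)\big),\qquad \Psi(x,y)=F(w)+M.$$
The full cube has $\Psi\ge v$, and $\Psi$ is affine in each pair $(x_i,y_i)$.

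Let $I$ be a set of items with $[x_i,y_i]=[0,1]$, and let $p\in[1/5,4/5]^I$. For $r\in[0,1]$, shrink these coordinates to
$$x_i^p(r)=rp_i/8,\qquad y_i^p(r)=1-r(1-p_i)/8,$$
and leave the others unchanged. Put
$$\bar\alpha_i=\int_0^1\partial_iF(x^p(r))\,dr,\qquad \bar\beta_i=-\int_0^1\partial_iF(y^p(r))\,dr,\qquad g_i(p)=(1-p_i)\bar\alpha_i-p_i\bar\beta_i .$$

**Lemma 1.** Let $u_i=p_i-1/2$. Let $\zeta_i=1/4$ if $i\in A^*$ and $\zeta_i=-1/4$ otherwise. Then
$$\Psi(x,y)-\Psi(x^p(1),y^p(1))\le\frac18\sum_{i\in I}\ell_i(p),\qquad \ell_i(p)=2g_i(p)(\zeta_i-u_i)-2u_i^2(\bar\alpha_i+\bar\beta_i).$$
Moreover, $\ell_i(p)\le\frac32L_i$.

The proof is in Appendix A.

## 3 Full-bandit feedback algorithm: Double-Greedy by Levels

### 3.1 Algorithms presentation

The only parameter is a number $B\ge b$. The choice $B=\sigma+c$ is always valid, and uses only quantities known to DG-ETC.

The algorithm maintains a box $[x,y]$. An item is either *open*, with interval $[0,1]$, or *closed* at one of the points $1/8$ and $7/8$. The *inner box* $Q=[x^{\rm in},y^{\rm in}]$ replaces the interval of each open item by $[1/8,7/8]$.

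**Probes.** To probe a point $x$, play independent sets $A,A'\sim x$ and observe $Z,Z'$. For each $i$ with $0<x_i<1$, set
$$\widehat\nabla_i(x)=(Z-Z')\,\frac{\mathbb 1\{i\in A\}-x_i}{x_i(1-x_i)} .$$
To probe a pair of points, probe both in an order chosen by a fair coin. This takes four rounds.

**Algorithm 1: Run$(N)$.** Start with all items open. Set
$$\theta=B/\sqrt N,\qquad s_j=B(31/32)^{j-1},\qquad n_j=\lceil N\theta/s_j\rceil,\qquad K=\max\{j:s_j\ge\theta\}.$$
For each *level* $j=1,\dots,K$, write $s=s_j$ and $n=n_j$, and perform three steps.

1. *Select.* Probe $(x^{\rm in},y^{\rm in})$ a total of $5n$ times. For each open $i$, let $\hat m_i^+$ be the average of $\widehat\nabla_i(x^{\rm in})$ and $\hat m_i^-$ the average of $-\widehat\nabla_i(y^{\rm in})$. Let $\omega_i\in\{+1,-1\}$ index the larger of the two. Let $I$ be the set of open items with $\hat m_i^{\omega_i}\ge2s$.

2. *Tune.* Put $\pi_t=n+\frac32-t$. For $t=1,\dots,n$, compute for all $i\in I$
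$$q_{t,i}=\operatorname{Proj}_{[-\frac14,\frac14]}\Big(\frac{4\sum_{t'<t}\pi_{t'}\hat g_{t',i}}{s(n+1-t)^2}\Big),\qquad p_{t,i}=\frac12+\omega_i\Big(1-\sqrt{1-2\omega_iq_{t,i}}\Big).$$
Then draw $\xi$ uniformly in $(0,1]$, probe $(x',y')=(x^{p_t}(\xi^2),y^{p_t}(\xi^2))$, and set
$$\hat g_{t,i}=2\xi\big[(1-p_{t,i})\widehat\nabla_i(x')+p_{t,i}\widehat\nabla_i(y')\big].$$

3. *Close.* Draw one index $t$ with probability proportional to $\pi_t$, and put $p=p_t$. Independently for each $i\in I$, with probability $1/8$, close $i$ at a random point of $\{1/8,7/8\}$ with mean $p_i$.

Return the center $z$ of the final box.

Since $1-1/\sqrt2<0.3$, every $p_{t,i}$ lies in $[1/5,4/5]$. Level $j$ lasts exactly $24n_j$ rounds, even if $I$ is empty. Also $n_j\le2N\theta/s_j$, so
$$\sum_{j'\le j}n_{j'}\le64N\theta/s_j\le64N\qquad(j\le K).\tag{2}$$

**Algorithm 2: DG-L.** For $N=1,4,16,\dots$, perform the following *epoch*.

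1. Call Run$(N)$ twice, obtaining $z$ and $z'$.
2. Play $z$ for $N$ rounds and $z'$ for $N$ rounds.
3. Play the one with the larger empirical mean for $N$ more rounds.

Each round takes $O(d)$ operations.

### 3.2 Paying for each item at its own scale: the key idea

Items are closed roughly in decreasing order of influence. An item of influence $s$ stays open for about $N\theta/s$ rounds and costs about $s$ in each, so about $N\theta$ in total. An item of influence $s<\theta$ may stay open throughout, at a cost of about $Ns$.

Tuning requires plays near the outer corners of the box, where the reward can be poor even when all influences are small. The plays at the inner corners compensate for this.

The algorithm does not have to identify the influential items. Selecting an item by mistake costs at most a constant times its own sensitivity, so the analysis needs no union bound over items.

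Finally, closing items at random makes the potential fluctuate. Keeping the better of two runs turns these fluctuations into a gain above $v/2$, even when all gaps vanish.

## 4 Theoretical guarantees for DG-L

### 4.1 Effective dimension and margin

**Definition 1.** For $a\in\mathbb R_+^d$ and $\varepsilon>0$, let $\dim(a,\varepsilon)$ be the smallest size of a nonempty set $S\subseteq\mathcal D$ with $\sum_{i\notin S}a_i\le\varepsilon$. The *effective dimension* and the *margin* of $f$ are
$$k_f=\dim(m,v/24),\qquad \rho_f=v/\sqrt{k_f}.$$

These quantities do not depend on an ordering of the items. For comparison, the hardness in (1) is
$$H_f=\sum_{i=1}^d\ \max_{X\subseteq[i-1]}\frac{(\alpha_++\beta_+)^2}{(\alpha_+-\beta_+)^4}.$$
Here $\alpha=f(X\cup\{i\})-f(X)$ and $\beta=f(Y\setminus\{i\})-f(Y)$, with $Y=X\cup\{i,\dots,d\}$. A ratio with zero denominator is read as $+\infty$.

**Proposition 1.** Every $f$ satisfies $H_f\ge d^3/(4v^2)$.

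The proof is in Appendix B.1.

### 4.2 Regret upper bounds

**Theorem 1.** There are absolute constants $C,\kappa,\kappa_0,\kappa_1>0$ with the following property. Let $B\ge b$ and put
$$\lambda_i=m_i+e^{-\kappa_0B^2/b^2}L_i\ \le\ 2L_i.$$
For every $T\ge1$, DG-L satisfies
$$\mathbb E[R_T]\le C\sum_{i\in\mathcal D}\min\{\lambda_iT,\ B\sqrt T\}-\kappa\rho_fT.\tag{3}$$
Consequently, with $d_f=\dim(\lambda,\kappa_1\rho_f)$,
$$\mathbb E[R_T]\le C\min\Big\{Bd_f\sqrt T,\ \frac{B^2d_f^2\sqrt{k_f}}{v}\Big\}.\tag{4}$$

**Remark 1.** Proposition 1 gives $d_f^2\sqrt{k_f}/v\le d^{5/2}/v\le4cH_f/\sqrt d$. Thus (4) improves both terms of (1) on every instance.

**Remark 2.** Take $B=Cb\sqrt{\log(2d)}$ with $C$ large. Since $\sum_iL_i\le dv$ and $\rho_f\ge v/\sqrt d$, the margin then absorbs $\sum_i(\lambda_i-m_i)$. So the theorem holds with the influences $m_i$ in place of $\lambda_i$. These can be far smaller than the sensitivities. In a hypergraph cut function, an edge of size $r\ge2$ contributes $1$ to the sensitivity of each of its vertices, and at most $(7/8)^{r-1}$ to the influence.

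**Examples.**

- If $f$ depends on only $k$ unknown items, then $\mathbb E[R_T]\le C\min\{Bk\sqrt T,\,B^2k^{5/2}/v\}$, whatever $d$ is.
- If the $i$-th largest sensitivity is $O(v/i^2)$, then $k_f,d_f=O(1)$. Hence $\mathbb E[R_T]=O(B^2/v)$ for all $d$ and $T$, although every item may be relevant.
- If all marginal gains lie in $[-1,1]$ and $v$ is of order $d$, one may take $B=\sigma+\sqrt d$. The expected regret is $O((\sigma^2+d)d^{3/2})$. Using only the range of $f$ would give a bound of order at least $d^{7/2}$.

**Theorem 2.** Fix $T\ge1$ and $\delta\in(0,1)$, and put $\iota=\log(e/\delta)$. Run DG-L with $B=\sigma+c$ and with $N=\lceil(dT/\iota)^{2/3}\rceil$ in every epoch. With probability at least $1-\delta$,
$$R_T\le CB(dT)^{2/3}\iota^{1/3}-\kappa\rho_fT\le C\min\Big\{B(dT)^{2/3}\iota^{1/3},\ \frac{B^3d^2k_f}{v^2}\,\iota\Big\}.$$

Since $d^2k_f/v^2\le4H_f$, taking $\delta$ of order $1/T$ implies the high-probability form of (1). The problem-free term improves by a factor $d^{1/3}$, and the problem-dependent term is finite for every $f$.

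### 4.3 Regret lower bounds

**Theorem 3.** Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and fix $T\ge1$.

(i) Let $f$ satisfy $\sum_im_i>v/24$, and let $\lambda\ge m$ be any vector. For every algorithm on $5d$ items, there is a nonnegative submodular $\tilde f$ with maximum $v$ such that
$$\rho_{\tilde f}\ge\rho_f/\sqrt2,\qquad \sum_i\min\{L_i(\tilde f),t\}\le C\sum_i\min\{\lambda_i,t\}\quad\text{for all }t>0,$$
and on which
$$\mathbb E[R_T]\ge\kappa\min\Big\{vT,\ \sum_i\min\{\lambda_iT,\sigma\sqrt T\}\Big\}-C\rho_fT\sqrt{\log\big(2k_f(1+Tv^2/\sigma^2)\big)} .$$

(ii) If $d\ge5$, every algorithm has $\mathbb E[R_T]\ge\kappa\min\{cT,\sigma d\sqrt T\}$ on some submodular $f:\mathcal P([d])\to[0,c]$.

With $B=\sigma+c$, the bound (3) for $f$ also holds for $\tilde f$, up to constants. So when $c=O(\sigma)$, part (i) shows that (3), combined with the trivial bound $vT/2$, is tight up to constants and a root-logarithmic factor on the margin.

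The functions excluded from (i) are easy. For them a uniformly random set already earns more than $5v/8$, by Proposition 2(c) below. Theorems 2 and 3 are proved in Appendices C and D.

## 5 Analysis of DG-L

Fix a call of Run$(N)$ and condition on the preceding history. We use the following notation.

- $\mathcal F_j$, $\Psi_j$ and $Q_j$ are the history, potential and inner box at the start of level $j$. The index $K+1$ refers to the end of the run.
- $\operatorname{osc}_j=\max_{Q_j}F-\min_{Q_j}F$ and $m_{i,j}=\max_{Q_j}|\partial_iF|$. The inner boxes are nested, so $m_{i,j}$ is nonincreasing in $j$, with $m_{i,1}=m_i$.
- $\tau_i$ is the level at which $i$ is closed, or $K+1$ if it stays open, and $\mu_i=m_{i,\tau_i}$.
- $\Lambda=\sum_i\min\{\lambda_i,\theta\}$.

**Outline of the proof.** We bound the regret of a level by the potential and the oscillation (Section 5.1). We then show that the potential is a martingale up to a loss of order $\Lambda$ (Section 5.2), and that this martingale fluctuates by order $\rho_f$ (Section 5.3). The four propositions are proved in Appendix B.

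### 5.1 The cost of a level

**Proposition 2.**

(a) Over level $j$, the average of $F$ at the points played is at least $\Psi_j/2-\operatorname{osc}_j$. For any fixed initial segment of the level, the same holds in expectation given $\mathcal F_j$.

(b) The output satisfies $F(z)\ge\Psi_{K+1}/2-\operatorname{osc}_{K+1}$.

(c) On $Q_1$ we have $F\ge3v/4-\operatorname{osc}_1$.

**Proposition 3.** Let $\Xi=\sum_i\mu_i\min\{1,\theta/s_{\tau_i}\}$. Then $\mathbb E\,\Xi\le C\Lambda$, and
$$\operatorname{osc}_j\le\frac32\sum_{i:\tau_i\ge j}\mu_i,\qquad \sum_{j\le K}n_j\operatorname{osc}_j\le96N\Xi,\qquad \operatorname{osc}_{K+1}\le\frac32\Xi .$$

### 5.2 Per-item loss of potential

**Proposition 4.** There are a martingale $(U_j)_{j\le K+1}$ with $U_1=0$ and a random variable $\mathcal E\ge0$ such that $\mathbb E\,\mathcal E\le C\Lambda$ and
$$\Psi_j\ge v+U_j-\mathcal E\qquad\text{for all }j\le K+1.$$

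**Template bound.** Write $U=U_{K+1}$. By (2) and Propositions 2–4, every fixed initial segment of a run has expected regret at most $CN\Lambda$. Moreover,
$$2F(z)\ge v+U-\mathcal E-3\Xi.\tag{5}$$

### 5.3 The better of two runs

**Proposition 5.** If $\operatorname{osc}_1>v/8$, then $\mathbb E|U|\ge\kappa\rho_f-C\Lambda$.

**Proof of Theorem 1.** The number $\operatorname{osc}_1$ depends only on $f$. Suppose first that $\operatorname{osc}_1\le v/8$. Then $F\ge5v/8$ on $Q_1$, by Proposition 2(c). At least $5/6$ of the first $T$ rounds play a point of $Q_1$. Hence $\mathbb E[R_T]\le-vT/48$, which implies (3).

Now suppose that $\operatorname{osc}_1>v/8$, and consider one epoch. Let $U,U'$ belong to its two runs, and put
$$\Gamma=\rho_f+\mathbb E|U|+\mathbb E|U'|.$$
Given the first run, $U'$ is centered. Jensen's inequality gives $\mathbb E|U|\le\mathbb E|U-U'|$, and the triangle inequality then gives $\mathbb E|U'|\le2\,\mathbb E|U-U'|$. Also $\mathbb E\max\{U,U'\}=\frac12\mathbb E|U-U'|$. With (5) and Proposition 5, we obtain
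$$\mathbb E\max\{F(z),F(z')\}\ge v/2+\kappa\Gamma-C\Lambda .$$

Choosing by empirical means loses at most the sum of the two absolute estimation errors, whose expectation is at most $Cb/\sqrt N\le C\theta$. It also loses at most $\sum_im_i$, because $z,z'\in Q_1$. The expected loss is thus at most $C\min\{\theta,\sum_im_i\}\le C\Lambda$.

By the template bound, every fixed initial segment of the epoch therefore has expected regret at most $CN\Lambda$. The regret $X$ of the complete epoch satisfies
$$\mathbb E X\le CN\Lambda-\kappa N\Gamma.\tag{6}$$

Write $G(N)=N\Lambda=\sum_i\min\{\lambda_iN,B\sqrt N\}$, and note that $2G(N)\le G(4N)\le4G(N)$. An epoch has a deterministic length between $N$ and $CN$. Let round $T$ fall in the epoch with parameter $N$, so that $N/4\le T\le CN$. The positive terms of all epochs sum to at most $CG(T)$.

If $N>1$, the preceding epoch contributes the negative term $-\kappa\rho_fN/4$, and (3) follows. If $N=1$, then $T\le C$. In that case $v/8<\operatorname{osc}_1\le\sum_im_i\le G(T)$, since $m_i\le B$. So $\rho_fT\le CG(T)$, and (3) follows by enlarging $C$.

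For (4), choose $\kappa_1$ small enough that the items outside the set defining $d_f$ contribute at most $\kappa\rho_fT/2$ to (3). Then $\mathbb E[R_T]\le CBd_f\sqrt T-\kappa\rho_fT/2$. Dropping the negative term gives the first bound, and maximizing over $T$ gives the second. ∎

## 6 Concluding remarks

The expected $1/2$-approximate regret is controlled by the sizes of the marginal gains. It needs no gap assumption, does not grow with the horizon, and is insensitive to irrelevant items.

Three questions remain open here. The margins in Theorems 1 and 3 differ by a root-logarithmic factor. The bounds need not match when $\sigma$ is much smaller than $\min\{c,\|L\|_2\}$. Finally, our high-probability bound is weaker than our bound in expectation, and it still depends on $d$.

## References

- N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. FOCS, 2012.
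- D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability* 1, 1973.
- L. Chen, M. Feldman, A. Karbasi. Unconstrained submodular maximization with constant adaptive complexity. STOC, 2019.
- A. Ene, H. L. Nguyen. Unconstrained submodular maximization in a constant expected number of query rounds. arXiv:2612.46924, 2026.
- A. Ene, H. L. Nguyen, A. Vladu. A parallel double greedy algorithm for submodular maximization. Preprint, 2018.
- U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40, 2011.
- F. Fourati, V. Aggarwal, C. J. Quinn, M.-S. Alouini. Randomized greedy learning for non-monotone stochastic submodular maximization under full-bandit feedback. AISTATS, 2023.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- W. Li, P. Liu, J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. STOC, 2020.
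- R. Niazadeh, N. Golrezaei, J. Wang, F. Susan, A. Badanidiyuru. Online learning via offline greedy algorithms. EC, 2021.
- C. J. Quinn, V. Aggarwal. Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992, 2026.
- J. Zhou, P. Gaillard, T. Rahier, J. Arbel. Logarithmic regret for unconstrained submodular maximization stochastic bandit. ALT, 2025. arXiv:2410.08578.

## Appendix A. Tools

**Proof of Lemma 1.** Along the path, the derivative $\partial_iF$ at the vertex $w$ lies between its values at the upper and lower corners. Differentiate $\Psi$ in $r$ and integrate. Item $i$ contributes at most $\ell_i/8$ to the decrease, where
$$\ell_i=\mathbb 1\{i\in A^*\}(1-p_i)\bar\alpha_i+\mathbb 1\{i\notin A^*\}p_i\bar\beta_i-\tfrac12\big(p_i\bar\alpha_i+(1-p_i)\bar\beta_i\big).$$
This is at most $\frac32L_i$. Put $\Sigma=\bar\alpha_i+\bar\beta_i$ and $\Delta=\bar\alpha_i-\bar\beta_i$. Then $g_i=\Delta/2-u_i\Sigma$ and $\ell_i=2\zeta_ig_i-u_i\Delta$. Substituting $\Delta=2g_i+2u_i\Sigma$ gives the stated form. ∎

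**Lemma 2.** Given the past, $\widehat\nabla_i(x)$ has mean $\partial_iF(x)$ and second moment at most $Cb^2/(x_i(1-x_i))$. If $x_i\in\{1/8,7/8\}$, its deviation from the mean is $Cb^2$-sub-Gaussian.

*Proof.* The factor $\chi$ multiplying $Z-Z'$ is centered and independent of $A'$. It satisfies $\mathbb E[f(A)\chi]=\partial_iF(x)$ and $\mathbb E\chi^2=1/(x_i(1-x_i))$. This gives the mean.

Now condition on whether $i\in A$. The difference $f(A)-f(A')$ is bounded by $c$, and its mean is at most $L_i$ in absolute value. It is a function of independent bits, at most two for each item $l$, and each of these bits changes it by at most $L_l$. McDiarmid's inequality and the noise assumption give
$$\mathbb P(|Z-Z'|\ge t\mid\chi)\le2e^{-\kappa t^2/b^2}.$$
Both remaining claims follow, the last because $|\chi|\le8$ in that case. ∎

Since $n_j\ge B^2/(\theta s_j)$, the error $e$ of either estimate $\hat m_i^\pm$ at level $j$ satisfies
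$$\max\big\{\mathbb P(e\ge t\mid\mathcal F_j),\ \mathbb P(e\le-t\mid\mathcal F_j)\big\}\le\exp\Big(-\kappa_0\frac{B^2}{b^2}\cdot\frac{t^2}{\theta s_j}\Big),\qquad t>0.\tag{7}$$
This fixes the constant $\kappa_0$ of Theorem 1.

**Lemma 3.** Let $a>0$ and $g_1,\dots,g_n\in\mathbb R$. Put $\pi_t=n+\frac32-t$, $G_t=\sum_{t'\le t}\pi_{t'}g_{t'}$ and $a_t=a(n+1-t)^2$. Let $q_t$ be the projection of $G_{t-1}/a_t$ onto $[-\frac14,\frac14]$. For every $|\zeta|\le\frac14$,
$$\sum_{t=1}^n\pi_t\big[g_t(\zeta-q_t)-aq_t^2\big]\le\frac a{32}+\frac9{8a}\sum_{t=1}^ng_t^2 .$$

*Proof.* Let $\Phi_t(G)=\max_{|q|\le1/4}(Gq-a_tq^2/2)$. Its derivative is the maximizer, which is $1/a_t$-Lipschitz in $G$. Hence
$$\Phi_t(G_t)\le\Phi_t(G_{t-1})+\pi_tg_tq_t+\frac{\pi_t^2g_t^2}{2a_t}.$$
Since $a_{t-1}-a_t=2a\pi_t$, we also have $\Phi_t(G_{t-1})\le\Phi_{t-1}(G_{t-1})+a\pi_tq_t^2$. Sum over $t$, and use $\Phi_0(0)=0$, $\Phi_n(G_n)\ge\zeta G_n-a/32$ and $\pi_t^2/a_t\le9/(4a)$. ∎

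**Lemma 4** (weak-type inequality; Burkholder, 1973). There is an absolute constant $C$ such that, for every finite martingale difference sequence $(D_l)$ and every $t>0$,
$$t\,\mathbb P\Big(\big(\textstyle\sum_lD_l^2\big)^{1/2}>t\Big)\le C\,\mathbb E\Big|\sum_lD_l\Big|.$$

## Appendix B. Proofs for the analysis of DG-L

### B.1 Proof of Proposition 1

Follow the deterministic Double-Greedy path, which at step $i$ makes the move with the larger gain $a_i=\max\{\alpha,\beta\}$. Submodularity gives $\alpha+\beta\ge0$, so $a_i\ge0$. Each step increases $f(X)+f(Y)$ by $a_i$, so $\sum_ia_i\le2v$.

Since $\alpha_++\beta_+\ge a_i\ge|\alpha_+-\beta_+|$, the $i$-th term of $H_f$ is at least $a_i^{-2}$. Convexity gives $\sum_ia_i^{-2}\ge d^3/(2v)^2$. ∎

### B.2 Proof of Proposition 2

Fix a box of the algorithm. Let $w^{\rm in}$ and $M^{\rm in}$ be the analogues of $w$ and $M$ for its inner box. Concavity on the segment from $x$ to $y$ gives
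$$F\big(\tfrac{x+y}2\big)\ge M^{\rm in}\ge M.\tag{8}$$

Put $w'=\frac78w+\frac18y$. Then $w^{\rm in}=\frac67w'+\frac17x^{\rm in}$, with $w\le y$ and $x^{\rm in}\le w'$. Two applications of concavity give
$$F(w^{\rm in})\ge\tfrac34F(w)+\tfrac3{28}F(y)+\tfrac17F(x^{\rm in}).$$
The same argument applies with the lower and upper corners exchanged. Averaging the two bounds,
$$F(w^{\rm in})\ge\tfrac34F(w)+\tfrac3{28}M+\tfrac17M^{\rm in}.$$
For the full cube this gives $F(w^{\rm in})\ge3v/4$, which proves (c). In general $F(w^{\rm in})\le M^{\rm in}+\operatorname{osc}$, so
$$\Psi/2\le\tfrac47M^{\rm in}+\tfrac37M+\tfrac23\operatorname{osc}.\tag{9}$$
Together with (8), this proves (b).

A tuning probe uses a point $x+h$, where $0\le h\le1/8$ is supported on open items. Diminishing returns give
$$F(x+h)-F(x)\ge F(x^{\rm in}+h)-F(x^{\rm in})\ge-\operatorname{osc}.$$
The symmetric bound holds at $y$. Thus a tuning pair has average value at least $M-\operatorname{osc}$, while a selection pair has average value $M^{\rm in}$. Because of the fair coin, these bounds also hold in expectation for each single round.

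Selection rounds make up at least $5/6$ of any initial segment of the level. By (8), the average is therefore at least $\frac47M^{\rm in}+\frac37M-\frac16\operatorname{osc}$. Now (9) proves (a). ∎

### B.3 Proof of Proposition 3

Take a point of $Q_j$ and change its open coordinates to those of $z$, in increasing order of $\tau_i$. While coordinate $i$ changes, the point stays in $Q_{\tau_i}$, so $F$ changes by at most $\frac34\mu_i$. Applying this to two points gives the bound on $\operatorname{osc}_j$. The other two displayed bounds follow from (2) and $s_{K+1}<\theta$.

It remains to bound $\mathbb E\,\Xi$. By monotonicity,
$$m_{i,j}=\max\{\partial_iF(x^{\rm in}),-\partial_iF(y^{\rm in})\}.$$
By (7) and $s_j\ge\theta$, there is an absolute $C_0>2$ such that an open item with $m_{i,j}\ge C_0s_j$ is selected with conditional probability at least $1/2$. It is therefore closed at that level with conditional probability at least $1/16$. The number $\nu_i$ of levels at which $i$ is open and $m_{i,j}\ge C_0s_j$ thus satisfies $\mathbb P(\nu_i>l)\le(15/16)^l$.

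The ratio $m_{i,j}/s_j$ starts at most $1$ and grows by a factor at most $32/31$ per level. Considering the last $j\le\tau_i$ at which it is below $C_0$, we get
$$\mu_i/s_{\tau_i}\le C_0(32/31)^{\nu_i+1}.$$
Since $\frac{15}{16}\cdot\frac{32}{31}<1$, this has expectation at most $C$. Finally $\mu_i\le m_i$, so $\mathbb E\,\Xi\le\sum_i\min\{m_i,C\theta\}\le C\Lambda$. ∎

### B.4 Proof of Proposition 4

**The martingale.** Let $I_j$ be the set selected at level $j$. Given the history up to the choice of $p$, the closing outcomes are independent. The endpoints of item $i\in I_j$ have means $x_i^p(1)$ and $y_i^p(1)$.

Reveal the outcomes in the order of the items. Let $\Psi_{j,i}$ be the potential of the box in which items up to $i$ have their realized endpoints and later items have their mean endpoints. Then $\Psi_{j,0}=\Psi(x^p(1),y^p(1))$ and $\Psi_{j,d}=\Psi_{j+1}$. Since $\Psi$ is affine in each pair of endpoints,
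$$D_{j,0}=\Psi_{j,0}-\mathbb E[\Psi_{j,0}\mid\mathcal F_j],\qquad D_{j,i}=\Psi_{j,i}-\Psi_{j,i-1}$$
form a martingale difference sequence. Define
$$U_j=\sum_{j'<j}\sum_{i=0}^dD_{j',i},\qquad \varepsilon_{j,i}=\Big(\mathbb E\big[\mathbb 1\{i\in I_j\}\ell_i(p)\mid\mathcal F_j\big]\Big)_+,\qquad \mathcal E=\sum_{j,i}\varepsilon_{j,i}.$$
Lemma 1 gives $\Psi_j\ge v+U_j-\mathcal E$. We show that $\mathbb E\sum_j\varepsilon_{j,i}\le C\min\{\lambda_i,\theta\}$ for each $i$.

**Every item loses at most $C\theta$.** Condition on the selection step of level $j$. Fix $i\in I_j$ and drop the indices $i$ and $j$. Let $m^+=\partial_iF(x^{\rm in})$ and $m^-=-\partial_iF(y^{\rm in})$.

For every $p$ we have $x^p(r)\le x^{\rm in}$ and $y^p(r)\ge y^{\rm in}$. Hence $\bar\alpha\ge m^+$ and $\bar\beta\ge m^-$. With $\Sigma=\bar\alpha+\bar\beta\ge0$, the identities $\bar\alpha=g+p\Sigma$ and $\bar\beta=-g+(1-p)\Sigma$ give
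$$\Sigma\ge m^\omega-\omega g.$$
The formula for $p_t$ means that $u=p_t-\frac12$ satisfies $q_t=u-\omega u^2/2$. As $|u|<0.3$, we have $q_t^2\le2u^2$. Replacing $2u^2\Sigma$ by $u^2\Sigma$ in Lemma 1, we obtain
$$\ell(p_t)\le2g(p_t)(\zeta-q_t)-u^2m^\omega\le2\Big[g(p_t)(\zeta-q_t)-\frac s4q_t^2\Big]+(s-m^\omega)_+ .$$

By Lemma 2 and the substitution $r=\xi^2$, the estimate $\hat g_t$ is conditionally unbiased for $g(p_t)$. At both probed points, coordinate $i$ is at distance at least $\xi^2/40$ from $\{0,1\}$. The factor $2\xi$ therefore gives $\mathbb E\hat g_t^2\le CB^2$.

Apply Lemma 3 to $(\hat g_t)$ with $a=s/4$, take expectations, and divide by $\sum_t\pi_t\ge n^2/2$. Since $s\le B$,
$$\mathbb E[\ell(p)\mid\text{selection step}]\le\frac{CB^2}{ns}+(s-m^\omega)_+\le C\theta+(s-m^\omega)_+ .$$
A selected item has $\hat m^\omega\ge2s$. So $(s-m^\omega)_+\le(e^+-s)_++(e^--s)_+$, where $e^\pm=\hat m^\pm-m^\pm$. Integrating (7) yields
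$$\varepsilon_{j,i}\le C\theta\,\mathbb P(i\in I_j\mid\mathcal F_j)+C\theta e^{-\kappa_0s_j/\theta}.$$

Each selection closes the item with probability $1/8$, so the expected number of selections is at most $8$. Also, for every $a\ge1$,
$$\sum_{j\le K}e^{-\kappa_0as_j/\theta}\le e^{-\kappa_0a}\sum_{l\ge0}e^{-\kappa_0((32/31)^l-1)}\le Ce^{-\kappa_0a}.\tag{10}$$
Thus $\mathbb E\sum_j\varepsilon_{j,i}\le C\theta$. This suffices when $m_i>\theta$.

**An item with $m_i\le\theta$ loses at most $C\lambda_i$.** Such an item is selected at level $j$ only if one of its two estimates errs by at least $s_j$. By (7) and (10), its expected number of selections is at most $Ce^{-\kappa_0B^2/b^2}$. Each selection costs at most $\frac32L_i$, by Lemma 1. ∎

### B.5 Proof of Proposition 5

If $\mathbb E\,\Xi>v/48$, then $\rho_f\le v\le C\Lambda$ and the claim is trivial. Assume $\mathbb E\,\Xi\le v/48$.

**One increment.** Fix $i\in I_j$ and consider the box defining $\Psi_{j,i-1}$. Let $\alpha$, $-\beta$ and $\gamma$ be the values of $\partial_iF$ at its lower corner, its upper corner and its vertex $w$. Then $-\beta\le\gamma\le\alpha$. Put $m'_{i,j}=\max\{\alpha,\beta\}\ge0$.

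Given the history up to the choice of $p$, multilinearity shows that $\alpha$ has mean $\partial_iF(x^p(1))\ge\partial_iF(x^{\rm in})$. The symmetric statement holds for $\beta$. So the conditional mean of $m'_{i,j}$ is at least $m_{i,j}$.

Suppose that $i\in A^*$; the other case is symmetric. As a function of $(x_i,1-y_i)$, the potential is affine with coefficients $(c_1,c_2)=(\alpha/2,\ \beta/2-\gamma)$. Write $m'=m'_{i,j}$. If $\alpha\ge m'/4$, then $c_1\ge m'/8$. Otherwise $\beta=m'$ and $c_2\ge m'/4$.

Relative to staying open, the two closing outcomes change the potential by $(c_1+7c_2)/8$ and $(7c_1+c_2)/8$. The larger of their absolute values, say $h$, satisfies
$$h\ge\tfrac34\max\{|c_1|,|c_2|\}\ge3m'/32.$$
The mean change is at most $h/8$ in absolute value. Each closing outcome has probability at least $1/80$, since $p_i\in[1/5,4/5]$. Thus, with conditional probability at least $1/80$, item $i$ is closed and $|D_{j,i}|\ge7h/8\ge m'/13$. Call this event $E_{j,i}$.

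**Summing the increments.** Let $S$ be a set attaining $k_f$ in Definition 1, and put
$$W=\sum_j\sum_{i\in I_j\cap S}m'_{i,j}\mathbb 1_{E_{j,i}} .$$
Proposition 3 gives $\sum_i\mu_i\ge\frac23\operatorname{osc}_1>v/12$. The items outside $S$ contribute at most $v/24$ to this sum, and those never closed contribute at most $\Xi$. Hence
$$\mathbb EW\ge\frac1{80}\,\mathbb E\sum_j\sum_{i\in I_j\cap S}m_{i,j}\ge\frac1{80}\,\mathbb E\sum_{i\in S:\ \tau_i\le K}\mu_i\ge\frac v{3840}.$$

We also have $W\le16v$ surely. To see this, list in order of closing the items that are closed with $\alpha>0$, and call this set $P$. At the turn of $i\in P$, the lower corner dominates $\frac18\mathbf 1_{P_{<i}}$, where $P_{<i}$ consists of the earlier members of the list. So $\alpha\le\partial_iF(\frac18\mathbf 1_{P_{<i}})$. These bounds telescope to
$$8\big(F(\tfrac18\mathbf 1_P)-F(0)\big)\le8v.$$
Symmetrically, the positive values of $\beta$ at closings sum to at most $8v$.

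It follows that $W\ge v/7680$ with probability at least $\kappa$. At most $k_f$ terms of $W$ are nonzero, so the Cauchy–Schwarz inequality gives
$$\Big(\sum_{j,i}D_{j,i}^2\Big)^{1/2}\ge\frac{W}{13\sqrt{k_f}}.$$
Lemma 4 now gives $\mathbb E|U|\ge\kappa v/\sqrt{k_f}$. ∎

## Appendix C. Proof of the high-probability bound

The second inequality of Theorem 2 follows by maximizing the first bound over $T$. We prove the first.

If $T\le d^2\iota$, it follows from $R_T\le vT/2$ and $\rho_f\le v\le B$. Assume $T>d^2\iota$, so that $N\ge d^2$ and $d\theta\le B$.

If $\operatorname{osc}_1\le v/8$, the argument of Section 5.3 and Azuma's inequality give, with probability at least $1-\delta$,
$$R_T\le-vT/48+v\sqrt{2T\iota}\le Cv\iota-vT/96,$$
which suffices.

Otherwise consider an epoch, conditionally on its past. The difference between its total value $\sum_tf(A_t)$ and the sum of $F$ at the points played is a martingale. Its expected absolute value is at most $Cv\sqrt N\le CN\theta$.

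Combine this with Propositions 2–4, using $\mathbb E|U_j|\le\mathbb E|U|$ and $\Lambda\le d\theta$. Together with (6), this gives constants $C_1,\kappa_2>0$ such that the regret $X$ of the epoch satisfies
$$\mathbb EX_+\le C_1N(d\theta+\Gamma),\qquad \mathbb EX\le C_1Nd\theta-\kappa_2N\Gamma .$$
Put $V=X-2C_1Nd\theta+\kappa_2N\rho_f/2$. Since $\Gamma\ge\rho_f$,
$$-\mathbb EV\ge C_1Nd\theta+\kappa_2N\Gamma/2,\qquad \mathbb E|V|=2\,\mathbb EV_+-\mathbb EV\le-C\,\mathbb EV.$$
Also $|V|\le CNB$. For $a=\kappa/(NB)$ with $\kappa$ small enough,
$$\mathbb Ee^{aV}\le1+a\,\mathbb EV+Ca^2NB\,\mathbb E|V|\le1.$$

Iterate this over the epochs completed by round $T$ and apply Markov's inequality. With probability at least $1-\delta$, their values of $V$ sum to at most $CNB\iota$. All epochs have the same length, between $N$ and $CN$, and the incomplete one costs at most $CNB$. Hence
$$R_T\le CNB\iota+CTdB/\sqrt N-\kappa\rho_fT.$$
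Substituting the value of $N$ completes the proof. ∎

## Appendix D. Proof of the lower bounds

**Lemma 5.** Let $k,n\ge1$ be integers, and let $0<w\le\min\{v,\,n\sigma/(6\sqrt T)\}$. Put
$$\epsilon=\min\Big\{\frac12,\ \sqrt{\frac2k\log\big(2k(1+Tv^2/\sigma^2)\big)}\Big\}.$$
For every algorithm on at least $2k+3n$ items, there is a nonnegative submodular function with maximum $v$ on which
$$\mathbb E[R_T]\ge wT/12-3\epsilon(v-w)T.$$
This function has $2k$ items of sensitivity at most $4v/k$ and $2n$ items of sensitivity $w/n$. All other items have sensitivity zero.

*Proof.* Fix $k$ pairs and $n$ triples of items, all disjoint. All the random choices below are independent and uniform.

**Construction.** Mark one item in each pair. Let $a$ and $a'$ be the fractions of the marked and of the unmarked pair items that lie in $A$. Define
$$g_0=(a+a')-\tfrac12(a+a')^2,\qquad g=g_0+\psi(a-a'),\qquad \psi(t)=\tfrac12(|t|-\epsilon)_+^2 .$$
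The derivative $\psi'$ is nondecreasing and $1$-Lipschitz. So both partial derivatives of $g$ are nonincreasing in $a$ and in $a'$, and $g$ is submodular. These derivatives are at most $2$ in absolute value. The function $g_0$ takes values in $[0,\frac12]$ and does not depend on the marks. The maximum of $g$ is $G=\frac12+\frac12(1-\epsilon)^2\ge1-\epsilon$.

In each triple, choose an ordered pair $(e,e')$ of distinct items. Let $h(A)$ be the fraction of triples with $e\in A$ and $e'\notin A$. This is a directed cut function with maximum $1$. The instance is
$$(v-w)\,g/G+wh.$$
It has the required maximum and sensitivities. We bound its regret on average over the random choices.

**The triples.** Fix a triple, and compare with the environment in which its term is deleted. The mean rewards differ by at most $w/n$. So the Kullback–Leibler divergence between the laws of the history is at most $Tw^2/(2n^2\sigma^2)\le1/72$. By Pinsker's inequality, their total variation distance is at most $1/12$.

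In the modified environment, the actions are independent of this triple's ordered pair. Any set cuts at most two of the six possible ordered pairs. Hence $\mathbb Eh(A_t)\le\frac13+\frac1{12}=\frac5{12}$.

**The pairs.** We claim that $\mathbb Eg(A_t)/G\le\frac12+3\epsilon$. This is trivial when $\epsilon=\frac12$. Otherwise, compare with the environment in which $g$ is replaced by $g_0$. There the actions are independent of the marks. By Hoeffding's inequality, in each round the event $|a-a'|>\epsilon$ has probability at most
$$q=2e^{-k\epsilon^2/2}=\frac1{k(1+Tv^2/\sigma^2)}.$$
The two mean rewards agree outside this event and differ by at most $v$ on it. Compute the divergence with the modified environment as its first argument. Its average is at most $Tv^2q/(2\sigma^2)\le1/(2k)$, so the average total variation distance is at most $1/(2\sqrt k)$.

In the true environment, the event therefore has probability at most $q+1/(2\sqrt k)\le2\epsilon$. Since $\psi\le\frac12$, we get $\mathbb Eg(A_t)\le\frac12+\epsilon$. The claim follows from $(\frac12+\epsilon)/(1-\epsilon)\le\frac12+3\epsilon$.

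Each round thus has average regret at least $w/12-3\epsilon(v-w)$. Some realization of the instance has total expected regret at least the average. ∎

**Proof of Theorem 3.** For (ii), take $k=1$, $n=\lfloor(d-2)/3\rfloor$ and $v=w=\min\{c,\,n\sigma/(6\sqrt T)\}$ in Lemma 5.

For (i), let $\Lambda(t)=\sum_i\min\{\lambda_i,t\}$ and $\theta=\sigma/\sqrt T$. Apply Lemma 5 with
$$k=k_f,\qquad w=\min\{v,\Lambda(\theta)\}/48,\qquad n=\lceil6w/\theta\rceil .$$
Both $k$ and $n$ are at most $d$, so $5d$ items suffice. The regret bound is the one claimed. The triples have total sensitivity $2w\le v/24$, so $k_{\tilde f}\le2k$ and $\rho_{\tilde f}\ge\rho_f/\sqrt2$.

It remains to compare sensitivities. We have
$$\sum_i\min\{L_i(\tilde f),t\}\le8\min\{v,kt\}+2\min\{w,nt\}.$$
Every set $S$ with $|S|<k$ satisfies $\sum_{i\notin S}\lambda_i>v/24$. This follows from Definition 1 if $S$ is nonempty, and from the hypothesis if $S=\emptyset$. Hence
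$$\Lambda(t)=\min_S\Big\{|S|t+\sum_{i\notin S}\lambda_i\Big\}\ge\min\{kt,v/24\},$$
which bounds the first term by $C\Lambda(t)$.

For the second term, if $t\ge\theta$ then $w\le\Lambda(t)$. If $t<\theta$, concavity of $\Lambda$ gives $nt\le t+6wt/\theta\le t+\Lambda(t)$. Therefore $\min\{w,nt\}\le\min\{v,kt\}+\Lambda(t)\le C\Lambda(t)$. ∎
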